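# Actor-Critic Fictitious Play in Partially Observable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic fictitious play is a decentralized learning rule that reaches a smoothed equilibrium of zero-sum and cooperative games, provided the state is public and never repeats. We remove both restrictions by rescaling the actor's step with a factor that each player computes from its own data. In every discounted zero-sum two-player partially observable stochastic game, the strategies being played converge almost surely to the set of exact sequential equilibria. In cooperative games, the same rule does so outside a vanishing fraction of the episodes. When the horizon is finite, no episode has to be discarded and all limit points are perfect equilibria. With $N$ players and horizon $H$, tuned exploration gives an error of $n^{-c/(NH)}$ at every information state after $n$ episodes, and this exponent is optimal up to the numerical constant $c$.

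## 1 Introduction

In Poker, Stratego or Hanabi, a player does not see the state of the game. It sees private signals, whose meaning depends on how the others play. We study independent learning in such games. Each agent knows only its own signals, actions and reward, and it is not told whether the others are partners or opponents. We ask for a single rule under which the strategies being played approach an equilibrium in both cases.

Perolat, Piot and Pietquin [21] gave such a rule for multistage games, where the state is public and is never visited twice. A fast critic estimates action values, and a slow actor moves toward a logit response at the current state. They show convergence to a smoothed Nash equilibrium by backward induction, and they point out that this argument is unavailable when states can recur. It is also unavailable when the state is hidden, because early decisions then change the beliefs behind late ones. The difficulty is not only in the proof: we give a two-stage game with one hidden move in which their local process, with $\epsilon$-greedy responses, does not converge.

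Our first contribution is a correction of the actor's step. It is multiplied by the estimated gain from responding and divided by the fourth power of the player's own probability of reaching the current information state. Our second contribution is an identity, valid in all zero-sum games with perfect recall, that replaces backward induction and gives the corrected process a Lyapunov function. Our third contribution is Theorem 1, which strengthens the convergence result of [21] in three ways:

- The state may be hidden and may recur, and no reachability condition is needed.
- The limit points are exact sequential equilibria. For finite horizons they are perfect equilibria.
- For finite horizons there is a polynomial rate, on and off the equilibrium path, whose exponent has the best possible order.

The result has limits. Strategies are tables indexed by private histories, so we do not settle the stability of the stationary processes of [21] in Markov games. In cooperative games of unbounded horizon, we must discard $O(n^{0.95})$ of the first $n$ episodes. The numerical constants are far from practical.

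Sec. 2 reviews earlier work and Sec. 3 sets up the model. Sec. 4 gives the algorithm, Sec. 5 studies its continuous-time counterpart, and Sec. 6 proves the main theorem. Sec. 7 contains the counterexample and the lower bound.

## 2 Related Work

**Decentralized Learning in Markov Games:** Payoff-based rules converge in zero-sum Markov games [22, 6], and independent policy gradient has guarantees in both zero-sum and potential games [7]. The closest successor of [21] is the three-timescale method of Donmez, Arslantas and Sayin [8]. It reaches approximate stationary equilibria in both of our classes when the state is public and all transitions have positive probability. Under partial observation, potential games with decoupled dynamics are treated in [16].

**Fictitious Play in Extensive Form:** A finite game can be put in normal form and handled as in [19], with an exponentially larger table and no guarantee off the equilibrium path. The method of [13] reproduces normal-form fictitious play in behavior strategies, using best responses in the whole game and weights given by own reach probabilities; see also [23]. Hendon, Jacobsen and Sloth [14] show that their extensive-form processes yield a sequential equilibrium *if* they converge. They prove convergence for generic games of perfect information.

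**Last-Iterate Methods with Imperfect Information:** The link between actor-critic updates and counterfactual regret [30] is developed in [25]. For finite zero-sum games, [20] proves best-iterate convergence to a regularized equilibrium from rollouts, and [28] studies reach-weighted Brown–von Neumann–Nash dynamics. Last-iterate rates under bandit feedback are given in [29, 10]. The rate $\tilde O(n^{-1/4})$ of [10] is much faster than ours. It concerns exploitability at the root of a finite zero-sum game, and Proposition 4 shows that no horizon-free exponent is possible for our stronger criterion.

Perfect equilibria of finite zero-sum games are obtained in [2] by traversing the game tree. As in that work, we combine trembles with a smoothing that vanishes much faster. We know of no earlier payoff-based guarantee for general partially observable games of unbounded horizon.

**Proof Techniques:** Two-timescale analysis is due to Borkar [4]. The cancellation of cross-player terms in zero-sum Lyapunov functions is classical [12, 15]. Speeds that grow with the payoff gain appear in [5, 31], and sums of squared gains appear in [5]. Sard's theorem is the usual tool for potential games [1], and we use a quantitative form whose proof follows Yomdin [27].

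## 3 Background

**Partially Observable Games:** An episode involves $N$ players and runs in stages $h=1,2,\dots$. At each stage the players receive private signals and then act simultaneously. Nature moves before the first stage and after every stage, with a law that may depend on the entire past. Its move either produces the next signals or, after a stage, ends the episode and pays each player $i$ a reward $R^i\in[0,1]$.

An *information state* $s$ of a player is the list of its signals and its own earlier actions. We write $i(s)$ for its owner, $h(s)$ for its stage and $A_s$ for its action set. We write $s'\prec s$ if $s'$ has the same owner and is a strict prefix of $s$. The set $S$ contains the information states, of all players, that can occur. We assume throughout:

**A 1.** *Every action set has at most $A$ elements, and every nonzero probability of nature is at least $\nu>0$.*

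**A 2.** *From any history and under any play, the expected number of remaining stages, the current one included, is at most $T$.*

The game has *horizon $H$* if no episode exceeds $H$ stages. In that case $S$ is finite and we take $T=H$.

A multistage game of [21] has finite horizon: the signal is the state and $R^i$ is the rescaled return. Any finite $\gamma$-discounted partially observable stochastic game also fits the model. One stops with probability $1-\gamma$ after each stage and pays the reward of that stage, so that $T=1/(1-\gamma)$.

A joint strategy is a family $\pi=(\pi_s)_{s\in S}$ of distributions on the sets $A_s$. Let $u^i(\pi)=E_\pi[R^i]$. The game is *zero-sum* if $N=2$ and $u^1+u^2$ is constant. It is *cooperative* if all the $u^i$ equal one function $u$.

**Reach Probabilities and Q-functions:** The probability of visiting $s$ factors as $d_s=x_sw_s$. Here $x_s$ is the product of the probabilities of the owner's actions recorded in $s$, and $w_s$ is the probability of visiting $s$ when the owner plays those actions. For completely mixed $\pi$, define
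$$Q_s(a)=E_\pi[R^{i(s)}\mid s,a],\qquad q_s=w_sQ_s,\qquad p_s=x_sq_s .$$
Perfect recall has three standard consequences.

- The quantities $x_s$, $w_s$, $q_s(a)$ and $u^i$ lie in $[0,1]$ and are affine in each $\pi_{s'}$ separately. They are defined for all $\pi$.
- $x_s$ depends only on the $\pi_{s'}$ with $s'\prec s$. The vector $q_s$ depends on its owner's strategy only through the $\pi_{s'}$ with $s'\succ s$.
- Changing $\pi_s$ alone by $v_s$ changes $u^{i(s)}$ by $\langle v_s,p_s\rangle$.

**Sequential Gap:** For $i=i(s)$, let
$$\operatorname{gap}_\pi(s)=\sup_{\tilde\pi^i}E_{\tilde\pi^i,\pi^{-i}}[R^i\mid s]-E_\pi[R^i\mid s],$$
where $\tilde\pi^i$ agrees with $\pi^i$ before $s$. The one-step gap is $G_s=\max_aQ_s(a)-\langle\pi_s,Q_s\rangle$.

Given $\pi^{-i}$, the information states of player $i$ form a terminating Markov decision process. By the performance difference identity [17], the gain of a deviation is therefore at most the expected sum of the $G_{s'}$ over the states it visits. Apply Markov's inequality to the remaining duration. For every integer $m\ge h(s)$ this gives
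$$\operatorname{gap}_\pi(s)\le T\max_{h(s')\le m}G_{s'}+\frac{T^2}{m+2-h(s)}.\tag{1}$$
The last term can be dropped if the horizon is at most $m$.

Suppose that $\operatorname{gap}_{\pi_n}(s)\to0$ for all $s$ along completely mixed strategies. Then exploitability tends to zero. Moreover, every pointwise limit point of the strategies and their Bayesian beliefs is a *sequential equilibrium* [18, 11], because A 2 makes continuation payoffs continuous.

**Perfect Equilibrium:** Let $\Delta_s(\epsilon)$ be the set of distributions giving each action probability at least $\epsilon/|A_s|$, and let $\Pi(\epsilon)=\prod_s\Delta_s(\epsilon)$. For a finite horizon and $\pi\in\Pi(\epsilon)$, put
$$F(\pi,\epsilon)=\sum_s\max_{b\in\Delta_s(\epsilon)}\langle b-\pi_s,p_s\rangle=\sum_{s,a}\Big(\pi_s(a)-\frac{\epsilon}{|A_s|}\Big)\Big(\max_{a'}p_s(a')-p_s(a)\Big).\tag{2}$$
For $\epsilon>0$, the zeros of $F(\cdot,\epsilon)$ are the equilibria of the agent form with trembles $\epsilon$. Their limits as $\epsilon\to0$ are *extensive-form perfect equilibria* [24].

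## 4 Reach-Corrected Actor-Critic Fictitious Play

In episode $n$ we use the parameters
$$\alpha_n=n^{-0.6},\quad \beta_n=n^{-0.8},\quad \eta_n=n^{-0.1},\quad \ell_n=(\ln n)^{1/3},\quad \epsilon_n=e^{-\ell_n}.$$
None of them depends on the game. Deep stages are switched on gradually through the weight
$$c_n(s)=\min\{1,\max\{0,\ell_n+1-h(s)\}\}.$$
A state is *active* if $c_n(s)>0$. Only finitely many states are active at any time.

The choice function is a logit response mixed with uniform exploration. For $Q\in[0,1]^{A_s}$, set
$$\Psi_n(Q)=(1-\epsilon_n)\eta_n\ln\sum_ae^{Q(a)/\eta_n}+\frac{\epsilon_n}{|A_s|}\sum_aQ(a),$$
$$B_n=\nabla\Psi_n,\qquad \Gamma_n(\pi_s,Q)=\Psi_n(Q)-\langle\pi_s,Q\rangle .$$
Then $B_n(Q)\in\Delta_s(\epsilon_n)$, and $\Gamma_n$ is a smoothed gain from responding. For $\pi_s\in\Delta_s(\epsilon_n)$, the usual bounds on log-sum-exp give
$$0\le\max_{b\in\Delta_s(\epsilon_n)}\langle b-\pi_s,Q\rangle\le\Gamma_n(\pi_s,Q)\le1+\ln A,\qquad 0\le\Psi_n(Q)-\langle B_n(Q),Q\rangle\le\eta_n\ln A.\tag{3}$$

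> **Algorithm 1** (run separately by each player $i$)
>
> **Input:** the uniform strategy $\pi_1$ and the critic $\hat Q_1=0$.
>
> **For** $n=1,2,\dots$, play one episode with $\pi_n$ and observe the reward $R^i_n$. Then, for each own pair $(s,a)$ played in the episode:
>
> *Actor step.* With $x_s$ computed from $\pi_n$,
> $$\pi_{n+1,s}=\pi_{n,s}+\min\Big\{1,\ \beta_n\,c_n(s)^2\,\frac{\Gamma_n(\pi_{n,s},\hat Q_{n,s})}{x_s^4}\Big\}\big(B_n(\hat Q_{n,s})-\pi_{n,s}\big).$$
> *Critic step.*
> $$\hat Q_{n+1,s}(a)=\hat Q_{n,s}(a)+\alpha_n\big(R^i_n-\hat Q_{n,s}(a)\big).$$
> All other entries are unchanged.

The critic evaluates the current strategy from the episode's return. The number $x_s$ is a running product of the player's own action probabilities. An update therefore touches only the trajectory just played and needs no knowledge of the game tree.

Let $\Pi_n$ be the set of joint strategies with $\pi_s\in\Delta_s(\epsilon_n)$ at active states and $\pi_s$ uniform elsewhere. These sets are convex and increase with $n$. By induction, $\pi_n$ and $\pi_{n+1}$ both belong to $\Pi_n$, and $\hat Q_n$ takes values in $[0,1]$.

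## 5 Fictitious Play in Partially Observable Games

A *direction* is a finitely supported family $v=(v_s)$ in which each $v_s$ sums to zero. A dot, or $D[v]$, denotes the derivative along $v$.

In a zero-sum game, the interactions between states of different players cancel. The next lemma shows that the interactions between states of the same player are captured by its own reach probabilities.

**Lemma 1.** *In a zero-sum game, at any completely mixed $\pi$ and along any direction $v$,*
$$\sum_s\langle v_s,\dot p_s\rangle=2\sum_s\frac{\dot x_s}{x_s}\langle v_s,p_s\rangle .$$

*Proof.* Let $M_{s,s'}$ be the mixed second derivative of $u^{i(s)}$ along $v_s$ and $v_{s'}$. The left side equals $\sum_{s,s'}M_{s,s'}$. We have $M_{s,s}=0$, since $u^{i(s)}$ is affine in $\pi_s$. If the owners differ, then $M_{s,s'}=-M_{s',s}$, so these terms cancel.

If the owners agree, then $M_{s,s'}=M_{s',s}$, and this number is zero unless one state precedes the other. For $s'\prec s$, the vector $p_s=x_sq_s$ depends on $\pi_{s'}$ only through $x_s$. Hence $\sum_{s'\prec s}M_{s,s'}=\dot x_s\langle v_s,q_s\rangle$. Summing over $s$ and counting both orders gives the result. □

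**Exact Local Responses:** The lemma is easiest to use when every state moves toward an exact one-step best response.

**Proposition 1.** *In a zero-sum game of finite horizon, consider a completely mixed, absolutely continuous solution of*
$$\dot\pi_s=\frac{b_s-\pi_s}{x_s},\qquad b_s\in\arg\max_{b\in\Delta_s(0)}\langle b,Q_s\rangle .$$
*Its exploitability at time $t$ is at most $|S|e^{-t}$.*

*Proof.* See Appendix A. □

**The On-line Process:** An on-line learner updates $s$ only when it visits $s$, so its speed contains the unknown factor $w_s$. Multiplying the step by the gain lets this factor enter a quadratic Lyapunov function. The power $x_s^{-4}$ then cancels the right side of Lemma 1.

Fix $n$ and $\pi\in\Pi_n$. Write $c_s=c_n(s)$, $b_s=B_n(Q_s)$ and $\Gamma_s=\Gamma_n(\pi_s,Q_s)$, and define
$$\lambda_s=\frac{c_sw_s}{x_s},\qquad z_s=\lambda_s\Gamma_s,\qquad W_n(\pi)=\frac12\sum_sz_s^2 .$$
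With an exact critic and no clipping, the mean actor step divided by $\beta_n$ is the direction $v=v_n(\pi)$ given by
$$v_s=d_sc_s^2x_s^{-4}\Gamma_s(b_s-\pi_s)=c_sx_s^{-2}z_s(b_s-\pi_s).\tag{4}$$
Let $e_s=\Gamma_s-\langle b_s-\pi_s,Q_s\rangle$. By (3), $0\le e_s\le\eta_n\ln A$.

**Proposition 2.** *Along the direction (4), a zero-sum game satisfies*
$$DW_n[v]=-\sum_sc_sx_s^{-2}z_s^3+\sum_se_sz_s\big(\dot\lambda_s+c_sx_s^{-2}z_s\lambda_s\big),$$
*and a cooperative game satisfies*
$$Du[v]=2W_n-\sum_se_sz_s\lambda_s .$$

*Proof.* See Appendix A. □

Up to terms proportional to the temperature $\eta_n$, the function $W_n$ thus decreases in zero-sum games and measures the growth of the common payoff in cooperative games.

## 6 Stochastic Approximation on Two Timescales

**Theorem 1.** *Assume A 1 and A 2, and let every player run Algorithm 1. The following statements hold almost surely.*

*(a) If the game is zero-sum, then $\operatorname{gap}_{\pi_n}(s)\to0$ for every $s\in S$.*

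*(b) If the game is cooperative, the same holds as $n\to\infty$ outside a set $\mathcal N$ with $|\mathcal N\cap[1,n]|=O(n^{0.95})$.*

*(c) If the game is zero-sum or cooperative and has horizon $H$, then for all large $n$,*
$$\max_s\operatorname{gap}_{\pi_n}(s)\le H\big(\epsilon_n+n^{-1/200}\big),\tag{5}$$
*and every limit point of $(\pi_n)$ is an extensive-form perfect equilibrium.*

*(d) In the games of (c), inequality (5) also holds when the algorithm uses $\epsilon_n=n^{-1/(4000NH)}$. The largest gap is then $O(n^{-1/(4000NH)})$.*

**Rationality:** Suppose the other players use fixed strategies whose nonzero probabilities are bounded below. Merge them into nature and add a dummy opponent with reward $1-R^i$. Part (a) then shows that the learner becomes optimal at every state that can occur.

**Analysis of the Algorithm:** The temperature and the visit probabilities tend to zero, and the number of active states may grow. Limit theorems for a fixed vector field therefore do not apply, and we use three quantitative lemmas. They hold for both choices of $\epsilon_n$.

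Put $L=L_n=n^{1/2000}$ and $\omega_n=W_n(\pi_n)$. In cooperative games, put $u_n=u(\pi_n)$. Implied constants depend only on the game, but the index from which a bound holds may be random. Appendix B shows that, for large $n$,
$$w_s\ge1/L\ \text{ at active states},\qquad \omega_n=O(L^3),\qquad|\omega_{n+1}-\omega_n|=O(\beta_nL^9).\tag{6}$$

**Lemma 2.** *Almost surely, $|\hat Q_{n,s}(a)-Q_s(a)|=O(n^{-0.2}L^8)$ uniformly over active pairs, where $Q_s$ is evaluated at $\pi_n$.*

**Lemma 3.** *Almost surely, the following holds for all large $n$ and all $n\le j\le m\le2n$, with $\tau=\sum_{k=j}^{m-1}\beta_k$. In a zero-sum game,*
$$\omega_m-\omega_j\le-n^{-0.001}\sum_{k=j}^{m-1}\beta_k\omega_k^2+n^{-0.09}(1+\tau).\tag{7}$$
*In a cooperative game,*
$$u_m-u_j\ge2\sum_{k=j}^{m-1}\beta_k\omega_k-n^{-0.09}(1+\tau).\tag{8}$$

**Lemma 4.** *In a cooperative game of finite horizon, $\omega_n=O(n^{-0.015})$ almost surely.*

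Lemmas 2 and 3 are proved in Appendix B, and Lemma 4 in Appendix C.

*Proof of Theorem 1.* If $h(s)\le\ell_n$, then $c_n(s)=1$ and $\lambda_s\ge w_s\ge1/L$. With (3), this gives at $\pi_n$
$$\Gamma_s\le L\sqrt{2\omega_n},\qquad G_s\le\epsilon_n+\Gamma_s.\tag{9}$$

(a) Take $m$ large and $n=\lceil m/2\rceil$. Suppose that $j\in[n,m]$ and that $\omega_k>n^{-0.04}$ for all $j\le k<m$. Since $n^{-0.081}\ge2n^{-0.09}$, inequality (7) gives
$$\omega_m\le\omega_j+n^{-0.09}(1-\tau).$$
This is impossible for $j=n$: then $\tau=\Omega(n^{0.2})$ and $\omega_n=O(L^3)$, so the right side is negative. There is therefore a last $k\in[n,m)$ with $\omega_k\le n^{-0.04}$. Taking $j=k+1$ and using (6), we obtain $\omega_m=O(m^{-0.04})$. Now combine (9) with (1), truncated at stage $\lfloor\ell_m\rfloor$.

(b) Apply (8) with $j=n$ and $m=2n$. Since $0\le u\le1$, we get $\sum_{k=n}^{2n-1}\omega_k=O(n^{0.91})$. The set $\mathcal N=\{k:\omega_k>k^{-0.04}\}$ thus has $O(n^{0.95})$ elements in $[n,2n)$. Summing over dyadic ranges gives the stated size. Outside $\mathcal N$, conclude as in (a).

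(c), (d) By the proof of (a), or by Lemma 4, we have $\omega_n=O(n^{-0.015})$. For large $n$, (9) gives $\Gamma_s\le n^{-1/200}$ at every state. Then (1) gives (5).

It remains to prove perfection when $\epsilon_n=e^{-\ell_n}$. We use the Łojasiewicz inequality [3, Cor. 2.6.7]: if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^M\le C|f|$ for some positive constants $M$ and $C$.

Work on $\{(\pi,\epsilon):0\le\epsilon\le1,\ \pi\in\Pi(\epsilon)\}$. Let $E$ be the closure of the set of zeros of $F$ with $\epsilon>0$, which is nonempty by Nash's theorem. Take $f=F$ and $g=\epsilon\cdot\operatorname{dist}((\pi,\epsilon),E)$. By (3), $F(\pi_n,\epsilon_n)\le\sum_s d_s\Gamma_s\le|S|n^{-1/200}$. Hence
$$\operatorname{dist}((\pi_n,\epsilon_n),E)\le\epsilon_n^{-1}\big(C|S|n^{-1/200}\big)^{1/M}\to0,$$
because $\epsilon_n=n^{-o(1)}$. Every limit point $\pi$ satisfies $(\pi,0)\in E$, so it is perfect. □

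## 7 Two Examples

**A Hidden Move Breaks the Uncorrected Process:** Player 1 privately chooses *In* or *Out*. With probability $9/10$ the game then ends in a draw, worth $1/2$ to each player. Otherwise player 2 picks a sign, and so does player 1 if it chose *In*. After *Out* the result is a draw. After *In*, player 1 receives $1$ if the signs agree and $0$ otherwise. Player 2 receives $1-R^1$.

Consider the local process of [21] with $\epsilon$-greedy responses:
$$\dot\pi_s=d_s(b_s-\pi_s),\qquad b_s\in\arg\max_{b\in\Delta_s(\epsilon)}\langle b,Q_s\rangle.\tag{10}$$

**Proposition 3.** *For every $\epsilon\in(0,1/10]$, process (10) has a solution in this game whose exploitability exceeds $1/50$ at arbitrarily large times.*

*Proof.* See Appendix D. □

When player 1 is losing, it opts out. It then rarely visits the state at which it needs to learn, while player 2 keeps moving.

**The Order of the Exponent:** Consider any procedure, even a centralized one, that chooses $\pi_n$ from the record of earlier episodes and an independent random seed, and plays $\pi_n$ in episode $n$.

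**Proposition 4.** *Let $N,H\ge2$ and $a>1/(N(H-1))$. There are two cooperative games with $N$ players and horizon $H$ such that no procedure achieves $\max_s\operatorname{gap}_{\pi_n}(s)=O(n^{-a})$ almost surely in both. For $N=2$, the same is true of two zero-sum games.*

*Proof.* See Appendix D. □

Together with Theorem 1(d), this shows that the best exponent is $\Theta(1/(NH))$.

## 8 Conclusion

Rescaling the actor's step extends actor-critic fictitious play to zero-sum and cooperative games with hidden and recurring states. With vanishing smoothing, its guarantee becomes sequential equilibrium, and perfect equilibrium for finite horizons. The proof rests on Lemma 1, which reduces the interaction between a player's own decisions to a quantity that the player can compute.

We do not know whether the exceptional episodes of Theorem 1(b) can occur, nor the best constant in the exponent of Theorem 1(d). The factor $x_s^{-4}$ can also be very large, and it would need to be tamed before the method is combined with function approximation.

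## A Proofs of Propositions 1 and 2

**Proposition 1.** Let $g_s=w_sG_s=\max_b\langle b-\pi_s,p_s/x_s\rangle$, and note that $\langle\dot\pi_s,p_s\rangle=g_s$. At almost every time, this maximum can be differentiated with any maximizer held fixed. Thus
$$\dot g_s=\langle\dot\pi_s,\dot p_s\rangle-\frac{\dot x_s}{x_s}g_s-\frac{g_s}{x_s},$$
and Lemma 1 gives
$$\sum_s\dot g_s=\sum_s\Big(\frac{\dot x_s}{x_s}-\frac1{x_s}\Big)g_s .$$
Let $s_1\prec\dots\prec s_h=s$ be the prefixes of $s$, with recorded actions $a_j$. Since $x_{s_{j+1}}=x_{s_j}\pi_{s_j}(a_j)$ and $x_{s_1}=1$,
$$\frac{\dot x_s}{x_s}=\sum_{j<h}\frac1{x_{s_j}}\Big(\frac{b_{s_j}(a_j)}{\pi_{s_j}(a_j)}-1\Big)\le\sum_{j<h}\Big(\frac1{x_{s_{j+1}}}-\frac1{x_{s_j}}\Big)=\frac1{x_s}-1 .$$
Hence $\sum_s\dot g_s\le-\sum_sg_s$, and $\sum_sg_s\le|S|e^{-t}$. A unilateral deviation visits a state $s$ of the deviator with probability at most $w_s$. By the performance difference bound, the two players' gains add up to at most $\sum_sg_s$. □

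**Proposition 2.** Drop the index $s$. The definitions give
$$\lambda Q=cx^{-2}p,\qquad\langle b-\pi,\lambda Q\rangle=z-\lambda e .$$
Therefore $\langle v,p\rangle=z(z-\lambda e)$. In a cooperative game $Du[v]=\sum_s\langle v_s,p_s\rangle$, which proves the second formula.

For the first formula, $\dot\Gamma=\langle b-\pi,\dot Q\rangle-\langle v,Q\rangle$ because $b=\nabla\Psi_n(Q)$. It follows that
$$\dot z=\langle b-\pi,D(\lambda Q)[v]\rangle+\dot\lambda e-\langle v,\lambda Q\rangle,\qquad D(\lambda Q)[v]=cx^{-2}\Big(\dot p-2\frac{\dot x}{x}p\Big).$$
Multiplying by $z$ and using (4),
$$z\dot z=\langle v,\dot p\rangle-2\frac{\dot x}{x}\langle v,p\rangle+ez\dot\lambda-cx^{-2}z^2(z-\lambda e).$$
When we sum over states, the first two terms cancel by Lemma 1. □

## B Proofs of Lemmas 2 and 3

**Deterministic Estimates.** Under any $\pi\in\Pi_n$, an active pair $(s,a)$ is played with probability at least $(\nu(\epsilon_n/A)^N)^{h(s)}$. For $\epsilon_n=e^{-\ell_n}$ this is $e^{-O(\ell_n^2)}=n^{-o(1)}$. In case (d) it is $\Omega(n^{-1/4000})$. By A 1 there are $e^{O(\ell_n)}$ active pairs. So for large $n$, there are at most $L$ active pairs, and each is played with probability at least $1/L$. In particular $x_s,w_s\ge1/L$ at active states.

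Use the norm $\|v\|=\sum_s\|v_s\|_1$ on directions. A function with values in $[0,1]$ that is affine in each $\pi_s$ has first and second derivatives of norm at most $1$. This applies to $x_s$, $w_s$, $q_s(a)$ and $u$. The Hessian of $\Psi_n$ is $O(1/\eta_n)$. The product and quotient rules then give the following upper bounds on $\Pi_n$, up to constants.

| Function | Value | First derivative | Second derivative |
|---|---|---|---|
| $Q_s=q_s/w_s$ | $1$ | $L$ | $L^2$ |
| $\lambda_s$ | $L$ | $L^2$ | $L^3$ |
| $\Gamma_s$ | $1$ | $L$ | $L^2/\eta_n$ |
| $z_s$ | $L$ | $L^2$ | $L^3/\eta_n$ |
| $W_n$ | $L^3$ | $L^4$ | $L^5/\eta_n$ |

The parameters $\epsilon_n$, $\eta_n$ and $c_n(s)$ change by $O(1/n)$ per episode, and $\Psi_n$ has bounded derivatives in $\epsilon_n$ and $\eta_n$. The clipping in the actor step is inactive for large $n$, since $\beta_nL^4\to0$. Hence
$$\sup_{\Pi_n}|W_{n+1}-W_n|=O(L^3/n),\qquad\|v_n\|=O(L^5),\qquad\|\pi_{n+1}-\pi_n\|=O(\beta_nL^5).\tag{11}$$
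These bounds imply (6).

By (3), $z_s\le(1+\ln A)c_sx_s^{-2}$. By Cauchy–Schwarz, $\sum_sz_s^4\ge4W_n^2/L$. Proposition 2 therefore gives, in zero-sum and cooperative games respectively,
$$DW_n[v_n]\le-\frac{4W_n^2}{(1+\ln A)L}+O(\eta_nL^9),\qquad Du[v_n]=2W_n+O(\eta_nL^3).\tag{12}$$

Below, $\mathcal F_k$ is generated by the episodes before episode $k$.

**Lemma 2.** Fix a large $n$ and a pair active at time $n$, and omit the pair from the notation. Let $L=L_n$ and $m=n-\lceil n^{0.6}L^2\rceil$. For $m\le k\le n$ we have $\pi_k\in\Pi_n$. The conditional probability $\mu_k$ of playing the pair in episode $k$ is thus at least $1/L$. Moreover,
$$\hat Q_{k+1}=\hat Q_k+\alpha_k\mu_k\big(Q(\pi_k)-\hat Q_k\big)+\alpha_k\xi_k,$$
where $E[\xi_k\mid\mathcal F_k]=0$ and $|\xi_k|\le2$.

Put $M_k=\sum_{j=m}^{k-1}\alpha_j\xi_j$. The Azuma–Hoeffding inequality gives
$$P(|M_k|>n^{-0.2})\le2\exp\big(-\Omega(n^{0.2}/L^2)\big).$$
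By a union bound and Borel–Cantelli, almost surely $|M_k|\le n^{-0.2}$ for all large $n$, all active pairs and all $k\in[m,n]$.

The quantity $Y_k=\hat Q_k-Q(\pi_n)-M_k$ satisfies, path by path,
$$Y_{k+1}=(1-\alpha_k\mu_k)Y_k+\alpha_k\mu_k\big(Q(\pi_k)-Q(\pi_n)-M_k\big).$$
We have $|Y_m|\le1$ and $\sum_{k=m}^{n-1}\alpha_k\mu_k\ge L$. Consequently,
$$|Y_n|\le e^{-L}+\max_{m\le k\le n}|Q(\pi_k)-Q(\pi_n)|+n^{-0.2}.$$
By (11) and the table, the middle term is $O(L\cdot n^{0.6}L^2\cdot n^{-0.8}L^5)=O(n^{-0.2}L^8)$. Adding $|M_n|$ completes the proof. □

**Lemma 3.** Let $f_k=W_k$ in the zero-sum case and $f_k=u$ in the cooperative case. The last row of the table bounds both.

The map $Q\mapsto\Gamma_k(\pi_s,Q)(B_k(Q)-\pi_s)$ is $O(1/\eta_k)$-Lipschitz. Lemma 2 therefore gives
$$\big\|E[\pi_{k+1}-\pi_k\mid\mathcal F_k]-\beta_kv_k(\pi_k)\big\|=O\big(\beta_kL^5\cdot k^{-0.2}L^8/\eta_k\big)=O\big(\beta_kk^{-0.1}L^{13}\big).$$
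Apply Taylor's formula on the segment from $\pi_k$ to $\pi_{k+1}$, which lies in $\Pi_k$, and use (11). We obtain
$$f_{k+1}(\pi_{k+1})-f_k(\pi_k)=\beta_k\big(Df_k(\pi_k)[v_k]+r_k\big)+\zeta_k,$$
where $\zeta_k=Df_k(\pi_k)\big[\pi_{k+1}-E[\pi_{k+1}\mid\mathcal F_k]\big]$ and
$$|r_k|=O\Big(k^{-0.1}L^{17}+\frac{\beta_kL^{15}}{\eta_k}+\frac{L^3}{k\beta_k}\Big)=o(k^{-0.09}).$$
The three terms come from the critic's error, the second-order remainder and the change of parameters.

The $\zeta_k$ are martingale differences with the deterministic bound $O(\beta_kL^9)$. For $n\le j\le m\le2n$, Azuma–Hoeffding gives
$$P\Big(\Big|\sum_{k=j}^{m-1}\zeta_k\Big|>n^{-0.09}\Big)\le2\exp\big(-\Omega(n^{0.4})\big).$$
Almost surely, none of these events occurs for large $n$. Sum the expansion from $j$ to $m-1$ and insert (12). The error terms in (12) are $o(n^{-0.09})$, and $4/((1+\ln A)L_{2n})\ge n^{-0.001}$ for large $n$. This gives (7) and (8). □

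## C Proof of Lemma 4

The payoff increases unless it is close to an almost critical value. We show that these values fill a few short, slowly moving intervals, and that the payoff settles in one of them.

Call a set or function *definable* if it is first-order definable in the real field with exponentiation. This structure is o-minimal [26]. We use two consequences [9, Ch. 3, 6, 7].

- **(O1)** A definable family of nonempty sets has a definable selection.
- **(O2)** In a definable family of real functions on subsets of $\mathbb R$, each domain splits into a uniformly bounded number of points and open intervals, and the function is $C^1$ and monotone on each of these intervals.

**Step 1: Almost Critical Values.** For real $t\ge1$, define $\epsilon_t$ by the same formula as $\epsilon_n$. Put $\delta_t=t^{-0.04}$ and
$$C_t=\{u(\pi):\pi\in\Pi(\epsilon_t),\ F(\pi,\epsilon_t)\le\delta_t\}.$$
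This is a definable family of nonempty compact sets. We claim that $C_t$ has measure $O(\delta_t\ln t)$.

By (O1), choose definably in $(t,y)$ a witness $\pi(y)$ for each $y\in C_t$. By (O2), apart from finitely many points, $C_t$ is a union of a bounded number of intervals on which all coordinates of $\pi(y)$ are $C^1$ and monotone. Put
$$\sigma_{s,a}=\pi_s(a)-\epsilon_t/|A_s|,\qquad r_{s,a}=\max_{a'}p_s(a')-p_s(a).$$
Both lie in $[0,1]$, and (2) gives $r_{s,a}\le\min(1,\delta_t/\sigma_{s,a})$. Differentiate $u(\pi(y))=y$ and use $\sum_a\sigma_{s,a}'=0$:
$$1=-\sum_{s,a}r_{s,a}\sigma'_{s,a}\le\sum_{s,a}\min(1,\delta_t/\sigma_{s,a})\,|\sigma'_{s,a}| .$$
On each interval, monotonicity bounds the integral of each summand by $\int_0^1\min(1,\delta_t/\sigma)\,d\sigma=\delta_t(1+\ln(1/\delta_t))$. This proves the claim.

Let $J_t$ be the closed $\delta_t$-neighborhood of $C_t$. By (O2), its number of components is bounded and eventually constant. So for large $t$,
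$$J_t=[g_1(t),g_2(t)]\cup\dots\cup[g_{2K-1}(t),g_{2K}(t)],\qquad g_1<\dots<g_{2K},$$
where the $g_j$ are bounded, definable and $C^1$. Each of these intervals has length $O(\delta_t\ln t)$, and each $g_j(t)$ is at distance exactly $\delta_t$ from $C_t$.

By (O2), $tg_j'(t)$ has a limit in $[-\infty,\infty]$. The limit is zero because $g_j$ is bounded. Thus $|g_j'(t)|\le1/t$ for large $t$.

**Step 2: Windows.** Split the large integers into consecutive windows $[n,n']$, sharing endpoints, with $1\le\sum_{k=n}^{n'-1}\beta_k\le2$. Then $n'-n=O(n^{0.8})$, so each $g_j$ varies by $O(n^{-0.2})$ over a window.

For large $k$, all weights $c_k(s)$ equal $1$, so
$$F(\pi_k,\epsilon_k)\le\sum_sd_s\Gamma_s\le\sum_sz_s\le\sqrt{2|S|\omega_k}.$$
Hence $u_k\notin C_k$ implies $\omega_k\ge k^{-0.08}/(2|S|)$.

Let $g$ be one of the curves $g_j$, and put $y_k=u_k-g(k)$. Inequality (8) gives two facts on every late window.

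(i) If $n\le k\le m\le n'$, then $y_m\ge y_k-4n^{-0.09}$.

(ii) If $u_k\notin C_k$ throughout the window, then $u_{n'}-u_n$ and $y_{n'}-y_n$ are both at least a positive constant times $n^{-0.08}$.

**Step 3: The Payoff Settles.** We claim that $y_n\ge0$ implies $y_{n'}\ge0$. If $y_k\ge\delta_n/2$ somewhere in the window, this follows from (i). Otherwise (i) gives $|y_k|<\delta_k$ throughout the window. Then $u_k\notin C_k$ throughout, and the claim follows from (ii).

Along window endpoints, each curve is therefore eventually never crossed. Set $g_0=-\infty$ and $g_{2K+1}=+\infty$. There is an index $j$ such that $g_j(n)\le u_n<g_{j+1}(n)$ at all late endpoints.

Suppose $j$ is even. Then $C_k$ does not meet $(g_j(k)-\delta_k,\ g_{j+1}(k)+\delta_k)$. By (i), applied from the start of a window for $g_j$ and up to its end for $g_{j+1}$, the payoff $u_k$ stays in this interval. So (ii) holds in every late window. There are $\Omega(n^{0.2})$ windows in $[n,2n]$, over which the payoff would grow by $\Omega(n^{0.12})$. This is impossible.

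Hence $j$ is odd, and $u_{n'}-u_n=O(n^{-0.04}\ln n)$ on every late window. By (8),
$$\sum_{k=n}^{n'-1}\beta_k\omega_k=O(n^{-0.04}\ln n).\tag{13}$$

**Step 4: Individual Episodes.** Fix a large $m$. By (6), some $\Lambda=O(L_m^9)$ bounds both $\omega_k$ and $|\omega_{k+1}-\omega_k|/\beta_k$ on $[m,2m]$. Let $m'$ be the first index with $\sum_{k=m}^{m'-1}\beta_k\ge\omega_m/(2\Lambda)$.

For $m\le k<m'$ we have $\omega_k\ge\omega_m/2$. These indices are covered by two windows, since $\omega_m/(2\Lambda)\le1/2$. Then (13) gives $\omega_m^2/(4\Lambda)=O(m^{-0.04}\ln m)$. As $\Lambda=O(m^{0.0045})$, we conclude that $\omega_m=O(m^{-0.015})$. □

## D Proofs of Propositions 3 and 4

**Proposition 3.** Let $x$ be the probability of *In*. Let $(1-\epsilon)\xi$ and $(1-\epsilon)y$ be the mean signs of players 1 and 2. After speeding up time by a factor of ten, (10) reads
$$\dot x=10(\bar x-x),\qquad\dot\xi=x(\operatorname{sgn}y-\xi),\qquad\dot y=-\operatorname{sgn}\xi-y .$$
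Here $\bar x=1-\epsilon/2$ if $\xi y>0$, and $\bar x=\epsilon/2$ if $\xi y<0$. Over a phase of duration $t$ with constant $\bar x$, the first equation gives $|\int x-\bar xt|\le0.1$.

Start in $\Pi(\epsilon)$ with $\xi=0$ and $y\ge1/2$. Then $\xi$ becomes positive, and $y$ reaches zero after a time of at least $\ln(3/2)>0.4$. Over this phase $\int x\ge0.95\cdot0.4-0.1=0.28$. It therefore ends with $\xi=\xi_1\ge1-e^{-0.28}>0.24$.

Next $y$ becomes negative, and $\xi$ returns to zero when the integral of $x$ over this second phase reaches $\ln(1+\xi_1)>0.2$. This takes a finite time $t$, because $x\ge\epsilon/2$. Since $\int x\le0.05t+0.1$, we have $t\ge2$. At that moment $y=-(1-e^{-t})\le-1/2$.

The system is invariant under $(\xi,y)\mapsto(-\xi,-y)$, so the argument repeats forever. Whenever $\xi=0$ and $|y|\ge1/2$, player 1 gains $(1-\epsilon)|y|/20>1/50$ by playing *In* followed by the sign of $y$. □

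**Proposition 4.** The two games are indexed by a bit $\theta$. At each stage $h<H$, every player chooses *stop* or *go*, and the episode continues only if all choose *go*. At stage $H$, player 1 names a bit. Each information state contains a single history, so gaps are defined for all strategies.

Let $Z=1$ if stage $H$ is reached and the named bit is $\theta$, and $Z=0$ otherwise. Let $K^i$ be the sum of $3^{H-h}$ over the stages at which player $i$ chose *go*. Rewards are Bernoulli.

- In the cooperative version, the common reward has mean $\frac12+\rho(Z-\sum_iK^i)$.
- In the zero-sum version, $R^1=1-R^2$ has mean $\frac12+\rho(Z-K^1+K^2)$.

Choose $\rho>0$ so small that all means lie in $[1/4,3/4]$.

At stage $h$, *go* costs $\rho\,3^{H-h}$ and brings later gains of at most $\rho(1+3+\dots+3^{H-h-1})$. It is thus worse than *stop* by at least $\rho$, and $\operatorname{gap}_\pi(s)\ge\rho\,\pi_s(\textit{go})$.

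Suppose the gaps are $O(n^{-a})$ almost surely when $\theta=0$. Episode $n$ then reaches stage $H$ with conditional probability $O(n^{-aN(H-1)})$, which is summable. By the conditional Borel–Cantelli lemma, stage $H$ is almost surely reached only finitely often. So for some $m$, the following event has positive probability: stage $H$ is never reached after episode $m$, and the probability that $\pi_n$ assigns to bit $0$ tends to one.

The joint laws of the seed and the first $m$ episodes under $\theta=0$ and $\theta=1$ are mutually absolutely continuous. Given these data, the two runs can be coupled so that they agree until stage $H$ is next reached. The same event therefore has positive probability when $\theta=1$. On that event, the gap of player 1 at stage $H$ tends to $\rho>0$. □
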